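\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Minimax Rates for Contextual Pricing\\
and Inventory Learning under Censored Demand}
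\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer who runs out of stock cannot count the customers who left, and so
cannot compute a profit that includes the cost of lost sales. Han, Liang,
Lin, Ding and Zhang (2026) determined, up to logarithmic factors, the minimax
regret of a retailer who learns prices and inventories from such data in the
presence of contexts. We give a short, self-contained proof of their theorem.
The retailer simulates a shadow seller who faces the same demand and earns no
revenue. The difference of the two profits is observable, and so is a
supergradient of their sum. Gradient ascent on the sum and an index rule on
the difference then attain the optimal rate. The argument also removes the
logarithmic factors, and needs neither density bounds nor knowledge of the
model constants. The lower bound follows from one explicit noise density and
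a direct integration. We also give a short analysis of the original SP-UCB
policy.
\end{abstract}

\section{Introduction}

A retailer of perishable goods posts a price and orders stock before the
day's customers arrive. If the shelf empties, the sales record shows the
stock and says nothing about the demand beyond it. When lost sales carry a
cost, part of the day's profit is therefore missing from the data. The
missing part changes with the price, which makes prices hard to compare.

\citet{han2026} study this problem when demand depends on a
$d$-dimensional context in an unknown, $\alpha$-H\"older way. They show that
the minimax regret over $T$ rounds is
$\widetilde\Theta(T^{(d+2\alpha)/(d+3\alpha)})$, and
$\widetilde\Theta(T^{(2d+3\alpha)/(2d+5\alpha)})$ when optimized profit has a
bounded second derivative in price.

Their upper bound corrects an observable score by a low quantile of demand,
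and much of the proof serves this correction. A noisy bisection on a second,
coarser pair of grids finds inventories that keep the quantile uncensored.
A kernel-weighted empirical distribution is then controlled uniformly and
inverted. Their lower bound relies on a chain rule for the Hellinger distance
from \citet{foster2024}. We ask:

\emph{Can these rates be derived without estimating a quantile and without
an information-theoretic chain rule?}

They can. The paper makes three contributions.

\begin{enumerate}[leftmargin=2em]
\item \textbf{A score that is observed in every round.}
We subtract from the seller's profit the profit of a simulated seller with
zero revenue and no larger a stock. The hidden demand cancels on every sample
path. The simulated seller's best expected profit does not depend on the
price, so the subtraction preserves the ranking of prices.

\item \textbf{Short proofs of the upper bounds.}
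A policy that stores four numbers per context cell and price attains both
rates with no logarithmic factor. Its analysis consists of a telescoping sum
and one martingale inequality. The upper bound of \citet{han2026} is stated
for their own policy, SP-UCB, so we prove that statement too, by a separate
short argument.

\item \textbf{An elementary proof of the lower bounds.}
We switch off a demand perturbation once the policy has sampled it a fixed
number of times. The distance between two experiments can then be bounded by
integrating out one round at a time.
\end{enumerate}

\section{Related Work}

\paragraph{Censored inventory and joint pricing--inventory learning.}
\citet{huh2009} learn an inventory from sales by the online gradient method
of \citet{zinkevich2003}. \citet{burnetas2000} pair stochastic approximation
for the order with a bandit rule for the price, and \citet{yuan2021} pair
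gradient steps with bandit control for inventories with fixed costs. Our
policy has the same two layers. \citet{lugosi2017} use the fact that the cost
difference between two order levels survives censoring. For comparing prices
without contexts, \citet{chen2021} fit the demand curve and \citet{chen2024}
invert empirical distributions. \citet{zhang2026} treat pricing when the
inventory is exogenous. The step that we have not seen elsewhere is the use
of a zero-revenue seller as a common baseline for all prices. Its optimal
value is a centered conditional value-at-risk, in the variational form of
\citet{rockafellar2000}.

\paragraph{Contextual bandits and index policies.}
Running one bandit in each context cell is standard
\citep{rigollet2010,slivkins2014}. Exploration bonuses inversely proportional
to the number of uses appear in \citet{cowan2015} and \citet{simchilevi2022}.
We avoid logarithms by bounding the expected shortfall of the best price's
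index, as in the analysis of MOSS \citep{audibert2009}. Lower bounds that
average over the position of a hidden good action go back to
\citet{auer2002} and \citet{kleinberg2004}.

\paragraph{Contextual joint pricing and inventory learning.}
\citet{handingzhang2026} model demand with finitely many basis functions. The
closest work is \citet{han2026}, which contains the only earlier proof of the
nonparametric rates that we know. The model and the exponents are theirs. So
are the surrogate $Y$ below, the idea of cancelling its bias by a statistic
that shifts with mean demand, and the design of the hard instances as bumps
on a flat value curve. They use the Hellinger distance to handle shifts of
compactly supported noise, as \citet{chen2024} did without contexts. We
invoke no lemma from any of these papers.

\section{Problem Setup}

The model is that of \citet{han2026}.

\paragraph{Decisions and feedback.}
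In round $t=1,\dots,T$ the seller sees a context $x_t\in[0,1]^d$, where
$d\ge1$. Using past observations and possibly a random seed, it picks a price
$p_t\in\cP=[p_{\min},p_{\max}]$ and an inventory
$y_t\in[y_{\min},y_{\max}]$. Here $0<p_{\min}<p_{\max}$ and
$0\le y_{\min}<y_{\max}$. Demand is $D_t=\lambda(x_t,p_t)+\xi_t$, and only
the sales $O_t=\min\{D_t,y_t\}$ are revealed.

\paragraph{Profit and learning objective.}
With known costs $b,h_c>0$, the profit is
\[
 r(p,y,D)=p\min\{D,y\}-b(D-y)^+-h_c(y-D)^+ .
\]
Let $Q_x(p,y)$ be its mean at context $x$ and price $p$. Maximizing over
feasible actions, put $G_x(p)=\max_yQ_x(p,y)$ and $V_x=\max_pG_x(p)$. The
regret is
\[
 \Reg_T=\E\sum_{t=1}^T\bigl\{V_{x_t}-Q_{x_t}(p_t,y_t)\bigr\}.
\]

\paragraph{Demand structure and regularity.}
Write $F_{x,p}$ for the distribution function of demand and $q_\nu(x,p)$ for
its lower $\nu$-quantile. Let $\phi(p)=(p+b)/(p+b+h_c)$, which increases in
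$p\ge0$, and fix $0<\rho<\phi(p_{\min})$.

\begin{assumption}[Demand process]\label{a:process}
The pairs $(x_t,\xi_t)$ are i.i.d.\ and independent of the seed, and the law
of $x_t$ is unrestricted. Given $x_t=x$, the shock has mean zero,
distribution function $F_x$, and a density $f_x$ with support
$[\underline z,\overline z]$. The function $\lambda$ is bounded, and demand
is nonnegative.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
For all $x,x',p,p'$,
\[
 |\lambda(x,p)-\lambda(x',p')|\le L_x\norm{x-x'}^\alpha+L_p|p-p'|,
 \qquad
 \norm{F_x-F_{x'}}_\infty\le L_F\norm{x-x'}^\alpha,
\]
where $0<\alpha\le1$.
\end{assumption}

\begin{assumption}[Quantiles]\label{a:quantile}
There are $\kappa,\kappa'>0$ and $0<r_y\le r_q$ with the following properties
for all $x,p$. We have $f_x\le\kappa'$ everywhere, and $f_x\ge\kappa$ within
distance $r_q$ of $F_x^{-1}(\rho)$ and of $F_x^{-1}(\phi(p))$. Also
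$y_{\min}+r_y\le q_\rho(x,p)$ and $q_{\phi(p)}(x,p)\le y_{\max}-r_y$.
\end{assumption}

We treat the two regimes together through a parameter
$\gamma\in\{1,\frac12\}$. The \emph{Lipschitz class} $\mathfrak I_1$ consists
of the instances that satisfy these assumptions with fixed constants. The
\emph{smooth class} $\mathfrak I_{1/2}$ also requires each $G_x$ to be twice
differentiable, with a fixed bound on $|G_x''|$.

\section{Learning and Deciding with a Shadow Seller}

\subsection{Constructing an Observable Profit Difference}

The profit can be written as
\begin{equation}\label{eq:identity}
 r(p,y,D)=Y(p,y,D)-bD,\qquad Y(p,y,D)=(p+b+h_c)\min\{D,y\}-h_cy .
\end{equation}
It is concave in $y$, with supergradient
$g(p,y,D)=(p+b+h_c)\one\{D\ge y\}-h_c$.

The \emph{shadow seller} faces the real seller's demand $D$, holds a
fictitious stock $u$, and receives no revenue. Its profit is $r(0,u,D)$. Let
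$Q_x^0(p,u)$ be the mean of this profit when $D\sim F_{x,p}$. We keep the two
stocks in the convex set
\[
 \cD=\{(u,y):\ 0\le u\le y,\ \ y_{\min}\le y\le y_{\max}\}.
\]

\begin{proposition}[Shadow seller]\label{p:shadow}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $(u,y)\in\cD$ and $O=\min\{D,y\}$. Then
\[
 r(p,y,D)-r(0,u,D)=Y(p,y,O)-Y(0,u,O),
\]
and $(g(0,u,O),\,g(p,y,O))$ is a supergradient of $r(0,u,D)+r(p,y,D)$ at
$(u,y)$.
\item The value $G_x^0=\max_{u\in\R}Q_x^0(p,u)$ does not depend on $p$. The
pair $\theta_x^*(p)=(q_{\phi(0)}(x,p),\,q_{\phi(p)}(x,p))$ lies in $\cD$, and
its coordinates attain $G_x^0$ and $G_x(p)$.
\end{enumerate}
\end{proposition}

So the sum of the two profits can be maximized from sales alone. At its
maximizer the difference has mean $G_x(p)-G_x^0$, which ranks prices as $G_x$
does.

\subsection{Maximizing the Difference within Context Cells}

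Set $h=T^{-1/(d+(2+\gamma)\alpha)}$ and $\eps=h^\alpha$. Then
\begin{equation}\label{eq:balance}
 h^{-d}\eps^{-\gamma}=T\eps^2,\qquad T\eps=T^\beta,\qquad
 \text{where }\ \beta=\frac{d+(1+\gamma)\alpha}{d+(2+\gamma)\alpha}.
\end{equation}
Cut $[0,1]^d$ into $O(h^{-d})$ cells of diameter at most $h$. Let $\Gamma$ be
a grid of $O(\eps^{-\gamma})$ prices, with mesh at most $\eps^\gamma$, that
contains both ends of $\cP$. Write $\Pi$ for Euclidean projection onto $\cD$.

\begin{algorithm}[H]
\caption{Shadow-Index Policy}\label{alg:shadow}
\begin{algorithmic}[1]
\State For each cell and each $p\in\Gamma$, create a record with
 $n=0$, $\ \Sigma=(1+y_{\max}^2)/\eps$, $\ \theta=(0,y_{\min})$
\For{$t=1,\dots,T$}
 \State In the cell of $x_t$, select the record with the largest index
 $\Sigma/n$ (equal to $+\infty$ if $n=0$)
 \State Let $p_t$ be its price and $(u_t,y_t)$ its pair $\theta$; play
 $(p_t,y_t)$ and observe $O_t$
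 \State Compute the score $S_t=Y(p_t,y_t,O_t)-Y(0,u_t,O_t)$ and update the
 selected record:
 \[
  n\gets n+1,\qquad \Sigma\gets\Sigma+S_t,\qquad
  \theta\gets\Pi\bigl(\theta+\eps\,(g(0,u_t,O_t),\,g(p_t,y_t,O_t))\bigr)
 \]
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\begin{theorem}[Upper bounds]\label{t:upper}
Let $\gamma\in\{1,\frac12\}$. There are constants $C,C_0$, depending only on
the class $\mathfrak I_\gamma$, such that the following bounds hold uniformly
over the class.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Algorithm~\ref{alg:shadow} has $\Reg_T\le CT^\beta$ for every $T\ge1$.
\item SP-UCB, with any fixed tuning constants $C_{\rm tune}\ge C_0$ and
$c_\eta,h_{\rm vis}>0$, has $\Reg_T=O(T^\beta\log^{1-\beta}(eT))$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) uses Assumption~\ref{a:quantile} only to know that
$q_{\phi(p)}(x,p)$ is a feasible inventory. Part (b) is Theorem~1 of
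\citet{han2026}. The minimax rates do not depend on it, and we recall SP-UCB
where we prove it, in Appendix~\ref{s:spucb}.
\end{remark}

\begin{theorem}[Lower bounds]\label{t:lower}
Fix $d,\alpha,b,h_c,\rho,\cP,y_{\min}$ and $\gamma\in\{1,\frac12\}$. One can
choose $y_{\max}$, the constants defining $\mathfrak I_\gamma$, and $c>0$ so
that, for every $T\ge1$, every policy has $\Reg_T\ge cT^\beta$ on some
instance in $\mathfrak I_\gamma$.
\end{theorem}

\begin{remark}
This is Theorem~2 of \citet{han2026}. As in their formal statement, the
ranges and constants must leave room for the hard instances, and they do not
depend on $T$. The proof applies even to policies that observe demand.
\end{remark}

\begin{corollary}[Minimax rates]\label{c:minimax}
For the classes of Theorem~\ref{t:lower}, and for those with looser
constants, the minimax regret is
$\Theta\bigl(T^{\frac{d+2\alpha}{d+3\alpha}}\bigr)$ in the Lipschitz regime
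and $\Theta\bigl(T^{\frac{2d+3\alpha}{2d+5\alpha}}\bigr)$ in the smooth
regime.
\end{corollary}

\paragraph{Where the exponents come from.}
At accuracy $\eps$ there are about $h^{-d}\eps^{-\gamma}$ pairs of a cell and
a price. Evaluating one pair takes about $\eps^{-2}$ rounds, and
\eqref{eq:balance} says that these rounds fill the horizon. Gradient ascent
reaches accuracy $\eps$ in the same $\eps^{-2}$ rounds. Learning the two
stocks therefore costs only a constant factor, even when profit has no
curvature in the inventory.

\section{Conclusion}

Comparing the seller with a zero-revenue copy removes the unobserved demand
from the problem. What remains is concave maximization inside a finite bandit,
and this gives the minimax rates up to constants. The argument depends on the
location model. If the shock distribution varied with the price, the shadow
seller's optimal value would in general vary too, and it would no longer be a
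common baseline.

\appendix
\numberwithin{equation}{section}

\section{Roadmap and Common Tools}\label{s:tools}

Appendices~\ref{s:upper} and~\ref{s:lower} prove the two halves of
Corollary~\ref{c:minimax}. Appendix~\ref{s:spucb} treats SP-UCB and is used
nowhere else. The letter $C$ denotes constants that depend only on the class,
and $\ell=p_{\max}+b+h_c$.

\paragraph{Discretization.}
Both sellers' profits are $\ell$-Lipschitz in $D$. Integrating by parts
against $F_x-F_{x'}$ shows that $Q_x$ and $Q_x^0$, and hence the maxima
$G_x$ and $V_x$, change by at most
\begin{equation}\label{eq:holder}
 \ell\,\{L_x+(\overline z-\underline z)L_F\}\,\norm{x-x'}^\alpha
\end{equation}
when $x$ is replaced by $x'$. We also have
\begin{equation}\label{eq:grid}
 V_x-\max_{p\in\Gamma}G_x(p)\le C\eps .
\end{equation}
For $\gamma=1$ this holds because $Q_x(\cdot,y)$, and so $G_x$, is
$(y_{\max}+\ell L_p)$-Lipschitz. For $\gamma=\frac12$, a maximizer of $G_x$
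is either an endpoint, which is in $\Gamma$, or a stationary point, where
Taylor's theorem applies.

\paragraph{A martingale inequality.}
In the upper bounds we condition on all contexts and on any seed used to
break ties. The shocks are then independent with laws $F_{x_t}$. Let $\E_t$
denote expectation given also the shocks before round $t$.

\begin{lemma}[Line crossing]\label{l:line}
Let $X_t$ be adapted with $|X_t|\le\sigma$, and let $w_t\in[0,1]$ be
predictable. Put $M_t=\sum_{s\le t}w_s(\E_sX_s-X_s)$ and
$W_t=\sum_{s\le t}w_s$. For $a,v>0$,
\[
 \Pbb(M_t\ge a+vW_t\text{ for some }t)\le e^{-2av/\sigma^2}.
\]
\end{lemma}

\begin{proof}
This is classical. Hoeffding's lemma states that
$\E e^{\mu(\E X-X)}\le e^{\mu^2\sigma^2/2}$ if $|X|\le\sigma$. Take
$\mu=2v/\sigma^2$. Since $w_t^2\le w_t$, the process $e^{\mu(M_t-vW_t)}$ is a
nonnegative supermartingale started at $1$. By Ville's maximal inequality, it
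ever reaches $e^{\mu a}$ with probability at most $e^{-\mu a}$.
\end{proof}

\section{Proof of the Upper Bound}\label{s:upper}

\begin{proof}[Proof of Proposition~\ref{p:shadow}]
(i) The term $bD$ in \eqref{eq:identity} cancels in the difference. For
$v\le y$, neither $\min\{D,v\}$ nor $\one\{D\ge v\}$ changes when $D$ is
replaced by $O$.

(ii) The profit $r(0,u,D)$ is a function of $u-D$, and the price only
translates $D$. So $G_x^0$ does not depend on $p$. By \eqref{eq:identity},
\begin{equation}\label{eq:derivative}
 \partial_yQ_x(p,y)=(p+b+h_c)\{\phi(p)-F_{x,p}(y)\},\quad
 \partial_uQ_x^0(p,u)=(b+h_c)\{\phi(0)-F_{x,p}(u)\},
\end{equation}
so the two quantiles are maximizers. The pair lies in $\cD$ because $D\ge0$,
$0<\phi(0)\le\phi(p)$, and $q_{\phi(p)}(x,p)$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(a)]
Fix a cell and a point $x$ in it, and consider only the rounds in this cell.
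Their number $N$ is fixed by our conditioning. Let $p^\circ$ maximize $G_x$
over $\Gamma$. Put
\[
 R_t=r(p_t,y_t,D_t),\qquad R_t^0=r(0,u_t,D_t),
\]
and let $R_t^*$ be the value of $R_t+R_t^0$ when $(u_t,y_t)$ is replaced by
$\theta_x^*(p_t)$. These variables are bounded by $C$.
Proposition~\ref{p:shadow} and \eqref{eq:holder} give $S_t=R_t-R_t^0$ and
\begin{equation}\label{eq:means}
 \E_tR_t\le G_x(p_t)+C\eps,\qquad
 \E_tR_t^0\le G_x^0+C\eps,\qquad
 \E_tR_t^*\ge G_x(p_t)+G_x^0-C\eps .
\end{equation}

\emph{Step 1: gradient ascent.}
Suppose round $t$ moves the pair of price $p$ from $\theta$ to
$\theta'=\Pi(\theta+\eps g_t)$, and write $\theta^*=\theta_x^*(p)$. The
vector $g_t$ is a supergradient with $\norm{g_t}^2\le2\ell^2$, and projection
does not increase the distance to $\theta^*\in\cD$. Hence
\[
 R_t^*-R_t-R_t^0\le\langle g_t,\theta^*-\theta\rangle
 \le\frac{\norm{\theta-\theta^*}^2-\norm{\theta'-\theta^*}^2}{2\eps}
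   +\ell^2\eps .
\]
Summing over the first $n$ uses of $p$ gives, for every $n$ and on every
sample path,
\begin{equation}\label{eq:ogd}
 \sum(R_t^*-R_t-R_t^0)\le y_{\max}^2/\eps+\ell^2n\eps .
\end{equation}
The summand equals both $S_t-(2R_t-R_t^*)$ and $(R_t^*-2R_t^0)-S_t$. Thus
\eqref{eq:ogd} bounds the scores from both sides.

\emph{Step 2: a high score implies a high profit.}
By \eqref{eq:means} and $\E_tR_t=Q_{x_t}(p_t,y_t)$, we have
$\E_t(2R_t-R_t^*)\le Q_{x_t}(p_t,y_t)-G_x^0+C\eps$. Add \eqref{eq:ogd} over
all prices and take expectations:
\begin{equation}\label{eq:score-up}
 \E\sum S_t\le\E\sum Q_{x_t}(p_t,y_t)-NG_x^0+C(N\eps+|\Gamma|/\eps).
\end{equation}

\emph{Step 3: the score is high.}
Apply Lemma~\ref{l:line} to $X_t=R_t^*-2R_t^0$, with $w_t$ indicating the
uses of $p^\circ$ in the cell. Let $Z$ be the least $v\ge0$ such that
$M_t\le1/\eps+vW_t$ for all $t$. Then $\Pbb(Z>v)\le e^{-v/(C\eps)}$, so
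$\E Z\le C\eps$. By \eqref{eq:means}, the first $n$ uses of $p^\circ$ satisfy
\[
 \sum X_t+1/\eps\ge n\{G_x(p^\circ)-G_x^0-C\eps-Z\}.
\]
By \eqref{eq:ogd}, $\sum S_t\ge\sum X_t-y_{\max}^2/\eps-\ell^2n\eps$. The
initial value of $\Sigma$ covers both terms of order $1/\eps$. So the index
of $p^\circ$ never falls below
\[
 \underline U=G_x(p^\circ)-G_x^0-C\eps-Z .
\]
Every selected price therefore has index at least $\underline U$. If $p$ is
used $N_p\ge1$ times in all, then $\Sigma\ge(N_p-1)\underline U$ just before
its last use. Since $|S_t|\le C$ and $\underline U\le C$, the scores of $p$
add up to at least $N_p\underline U-C/\eps$. Adding over prices gives
$\sum S_t\ge N\underline U-C|\Gamma|/\eps$, and so
\begin{equation}\label{eq:score-down}
 \E\sum S_t\ge N\{G_x(p^\circ)-G_x^0\}-C(N\eps+|\Gamma|/\eps).
\end{equation}

The term $NG_x^0$ cancels between \eqref{eq:score-up} and
\eqref{eq:score-down}. By \eqref{eq:holder} and \eqref{eq:grid},
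$V_{x_t}\le G_x(p^\circ)+C\eps$. The regret in the cell is thus at most
$C(N\eps+|\Gamma|/\eps)$. Summing over cells and using \eqref{eq:balance},
\[
 \Reg_T\le C\bigl(T\eps+h^{-d}\eps^{-\gamma-1}\bigr)=2CT^\beta .\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{s:lower}

In all hard instances the shock is independent of the context and has density
$f(z)=\frac32(1-|z|)^2$ on $[-1,1]$.

\begin{lemma}[Adaptive shifts]\label{l:shift}
Let $P$ and $P'$ be the densities $\prod_tf(z_t)$ and
$\prod_tf(z_t-\delta_t)$ on $\R^T$, where $\delta_t$ is a measurable function
of $z_1,\dots,z_{t-1}$. If $\sum_t\delta_t^2\le\tau$ everywhere, their total
variation distance is at most $\sqrt{3\tau}$.
\end{lemma}

\begin{proof}
We may assume $3\tau<1$. The function $s=\sqrt f$ is Lipschitz on $\R$, with
$\norm{s'}_2^2=3$. Therefore
\[
 a(\delta):=\int s(z)s(z-\delta)\,dz
 =1-\tfrac12\norm{s-s(\cdot-\delta)}_2^2\ge1-\tfrac32\delta^2 .
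\]
Integrating out $z_T,\dots,z_1$ in turn shows that
$\sqrt{PP'}/\prod_ta(\delta_t)$ has integral $1$. The denominator is at least
$1-\frac32\tau$ everywhere, so $\int\sqrt{PP'}\ge1-\frac32\tau$. By
Cauchy--Schwarz,
$\frac12\norm{P-P'}_1\le\norm{\sqrt P-\sqrt{P'}}_2\le\sqrt{3\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $h,\eps$ as in \eqref{eq:balance}, and set
\[
 M=\lfloor1/h\rfloor^d,\qquad K=\lceil400\,\eps^{-\gamma}\rceil,\qquad
 \Delta=c_0\eps,\qquad c_0=\min\{\tfrac12,\ 2^{-d/2}p_{\min}/100\}.
\]

\emph{Step 1: the instances.}
Contexts are uniform on grid points $x^1,\dots,x^M\in[0,1]^d$ at mutual
distance at least $h$. Split $\cP$ into $K$ equal disjoint intervals $I_k$.
Let $\varphi_k$ be the function $(1-v^2)^3$ on $[-1,1]$, moved affinely onto
$I_k$ and extended by zero, and let $\varphi_0=0$. For labels
$\omega\in\{0,\dots,K\}^M$ define
\[
 B_\omega(x,p)=\max_j\ \bigl(\Delta-\norm{x-x^j}^\alpha\bigr)^+
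 \varphi_{\omega_j}(p).
\]
This is $\alpha$-H\"older in $x$ with constant $1$. Since
$\Delta^{1/\alpha}\le h/2$, at most one $j$ contributes at each $x$. Hence
$B_\omega(x^j,p)=\Delta\varphi_{\omega_j}(p)$ and
$|\partial_pB_\omega|\le C\Delta K\le C$. For $\gamma=\frac12$ we also have
$|\partial_{pp}B_\omega|\le C\Delta K^2\le C$.

Let $J(p)=\max_{v\in\R}\E\,r(p,v,\xi)$. The maximum is attained at a quantile
in $[-1,1]$, so $J$ is $1$-Lipschitz. Also $J\le0$, because
$r(p,v,\xi)\le p\xi$. Put
\[
 \lambda_\omega(x,p)=\frac{A-J(p)+B_\omega(x,p)}{p},
 \qquad A=p_{\max}(y_{\min}+2).
\]
For a large enough $y_{\max}$, independent of $T$, this lies in
$[y_{\min}+2,\,y_{\max}-2]$. Assumptions~\ref{a:process} and~\ref{a:smooth}
then hold with constants independent of $T$ and $\omega$. So does
Assumption~\ref{a:quantile}, since the relevant quantiles of $f$ lie in a
compact subset of $(-1,1)$. Finally,
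$r(p,\lambda+v,\lambda+\xi)=p\lambda+r(p,v,\xi)$ gives
\[
 G_x(p)=p\lambda_\omega(x,p)+J(p)=A+B_\omega(x,p).
\]
Thus every instance belongs to $\mathfrak I_\gamma$. If $\omega_j=k\ge1$,
each visit to $x^j$ with a price outside $I_k$ costs at least $\Delta$.

\emph{Step 2: few samples do not reveal a label.}
Fix a policy, an index $j$, and all labels other than $\omega_j$. Write
$\Pbb^k,\E^k$ for the experiment with $\omega_j=k$. Let $N$ count the visits
to $x^j$, and let $N_k$ count those with $p_t\in I_k$. In every experiment
$N$ is binomial with mean $n=T/M$. By \eqref{eq:balance},
$1\le n\le2^d\eps^{-2-\gamma}$, and in particular $\E^kN^2\le2n^2$. Put
$m=100n/K$, so that $m\le n/4$ and $m\le2^d\eps^{-2}/4$.

Condition on the contexts and the seed. Let $z_t$ be $D_t$ minus its mean at
$(x_t,p_t)$ under label $0$. The whole trajectory is a function of
$(z_1,\dots,z_T)$, and this function is the same for every label. Under
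$\Pbb^0$ and $\Pbb^k$ the vector has the two densities of
Lemma~\ref{l:shift}, with
\[
 \delta_t=\one\{x_t=x^j\}\,\Delta\varphi_k(p_t)/p_t .
\]
Reset $\delta_t$ to zero whenever the count $N_k$ through round $t$ exceeds
$m$. The new $\delta_t$ still depends only on $z_1,\dots,z_{t-1}$, and the
density is unchanged on $\{N_k\le m\}$. Now
$3\sum_t\delta_t^2\le3m\Delta^2/p_{\min}^2\le10^{-4}$. Apply the lemma to
the event $\{N_k\le m\}$ and remove the conditioning:
\begin{equation}\label{eq:test}
 \Pbb^k(N_k>m)\le\Pbb^0(N_k>m)+\tfrac1{100}.
\end{equation}

\emph{Step 3: averaging.}
Since $\sum_kN_k=N$, Markov's inequality gives
$\frac1K\sum_{k=1}^K\Pbb^0(N_k>m)\le n/(Km)=\frac1{100}$. Combine this with
\eqref{eq:test}, the bound $N_k\le m+N\one\{N_k>m\}$, and Cauchy--Schwarz:
\[
 \frac1K\sum_{k=1}^K\E^kN_k\le m+\sqrt{2n^2\cdot\tfrac2{100}}
 \le\frac n4+\frac n5<\frac n2 .
\]
Averaged over $\omega_j\in\{1,\dots,K\}$, the regret at $x^j$ is therefore at
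least $n\Delta/2$, whatever the other labels are. For $\omega$ uniform on
$\{1,\dots,K\}^M$, the mean total regret is at least
$Mn\Delta/2=c_0T^\beta/2$. Some $\omega$ has at least this regret.
\end{proof}

\section{Proof of the Bound for SP-UCB}\label{s:spucb}

\paragraph{The policy of \citet{han2026}.}
In this appendix $h=(\log(eT)/T)^{1/(d+(2+\gamma)\alpha)}$, $\eps=h^\alpha$
and $\eta=c_\eta\sqrt\eps$. The grid $\Gamma$ is defined from $\eps$ as
before, so \eqref{eq:grid} still holds. If $h>h_{\rm vis}$, the policy
repeats a fixed action. Otherwise it uses $O(h^{-d/2})$ cells of diameter at
most $\sqrt h$, and a grid of $O(\eps^{-1/2})$ \emph{anchor} prices with mesh
at most $\sqrt\eps$.

Each cell first spends its arrivals on one bisection per anchor $a$, taken in
rotation. A bisection starts from $[L,U]=[y_{\min},y_{\max}]$. It plays price
$a$ and the midpoint $y$ for a batch of $\Theta(\eta^{-2}\log T)$ rounds, and
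records the fraction of them with $O_s<y$. It sets $L=y$ if this fraction is
below $\phi(a)-2\eta$, sets $U=y$ if it is above $\phi(a)+2\eta$, and
otherwise returns $y$. Once $U-L\le C_{\rm tune}\eta$, it returns the
midpoint.

Later arrivals in the cell are \emph{pricing rounds}. In such a round $t$,
give each earlier pricing round $s$ with price $p\in\Gamma$ the weight
$w_s=\mathsf K((x_s-x_t)/h)$, and let $W=\sum_sw_s$. The kernel $\mathsf K$
takes values in $[0,1]$, vanishes outside the unit ball, and is at least
$k_0>0$ on the ball of radius $\frac12$. Let $\overline Y$ be the weighted
mean of $Y_s=Y(p_s,y_s,O_s)$, and let $\widehat q$ be the weighted
$\rho$-quantile of the sales. The policy picks the price that maximizes
\[
 U_t(p)=\overline Y-b\widehat q+C_{\rm tune}
 \Bigl\{\sqrt{\log(T|\Gamma|/h)/\max\{1,W\}}+2\eps\Bigr\},
\]
with $U_t(p)=+\infty$ if $W=0$. It stocks the inventory returned for the
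nearest anchor.

\begin{proof}[Proof of Theorem~\ref{t:upper}(b)]
We keep the outline of \citet{han2026}, but measure errors on the probability
scale. This makes the regularity of quantiles and the roots of cell-averaged
stockout curves unnecessary. We may take $T$ large, so that
$h\le h_{\rm vis}$. Constants in $O(\cdot)$ may depend on the tuning and the
kernel, while $C$ does not. The upper and lower density bounds give, for
$v,v'\in[0,y_{\max}]$ and $\nu\in\{\rho,\phi(p)\}$,
\begin{align}
 |F_{x,p}(v)-F_{x',p'}(v')|
 &\le C(\norm{x-x'}^\alpha+|p-p'|+|v-v'|),\label{eq:cdf}\\
 |v-q_\nu(x,p)|&\le C\,|F_{x,p}(v)-\nu|.\label{eq:invert}
\end{align}
For the second bound, note that
$|F_{x,p}(v)-\nu|\ge\kappa\min\{|v-q_\nu|,r_q\}$ and
$|v-q_\nu|\le y_{\max}$.

\emph{Step 1: concentration.}
Apply Lemma~\ref{l:line} to $\pm X$ with $a=2\sigma\sqrt{i\log T}$ and
$v=a/i$, for $i=1,\dots,T$, and use $i=\lceil W\rceil$. With probability at
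least $1-2T^{-7}$, a weighted mean of $X_s-\E_sX_s$ with total weight $W>0$
has absolute value at most $6\sigma\zeta$, where
\[
 \zeta=\sqrt{\log T/\max\{1,W\}} .
\]
(For $W<1$ this follows from boundedness.) Use this for each batch, with
$X_s=\one\{D_s<y_s\}$. Use it also for the kernel weights of each $(t,p)$,
with $X_s=Y_s$ and with $X_s=\one\{D_s\le jy_{\max}/T\}$ for $j=0,\dots,T$.
All these weights are predictable, since the contexts are fixed. There are
$O(T^3)$ applications, so failures add $O(1)$ to the regret. Assume that none
fails.

\emph{Step 2: inventories.}
Fix a cell, a context $x$ in it, and a price $p$ with nearest anchor $a$. By
Step~1 and \eqref{eq:cdf}, each batch fraction equals
$F_{x,p}(y)+O(\sqrt\eps)$. Also $\phi(a)=\phi(p)+O(\sqrt\eps)$. So the bounds
\[
 F_{x,p}(L)\le\phi(p)+O(\sqrt\eps),\qquad
 F_{x,p}(U)\ge\phi(p)-O(\sqrt\eps)
\]
hold at the start and after every update. Under either stopping rule, the
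returned inventory $y$ therefore has
\begin{equation}\label{eq:inventory}
 F_{x,p}(y)=\phi(p)+O(\sqrt\eps),\qquad
 G_x(p)-Q_x(p,y)=O(\eps).
\end{equation}
The second claim follows from the first and \eqref{eq:invert}, because
concavity and \eqref{eq:derivative} bound the loss by
$\ell\,|F_{x,p}(y)-\phi(p)|\,|y-q_{\phi(p)}(x,p)|$.

\emph{Step 3: indices.}
Fix a pricing round with context $x$, and a price $p$ with $W>0$. Abbreviate
$F=F_{x,p}$ and $q=q_\rho(x,p)$. Let $F^D$ and $F^O$ be the weighted
empirical distribution functions of demand and of sales. Step~1,
\eqref{eq:cdf} and monotonicity give $|F^D-F|\le e:=C(\zeta+\eps)$ on
$[0,y_{\max}]$.

By \eqref{eq:inventory} and \eqref{eq:cdf}, each round of positive weight has
$F(y_s)=\phi(p)+O(\sqrt\eps)>\rho$, so $y_s>q$. Hence $F^O=F^D$ on $[0,q]$,
while $F^O\ge F^D$ everywhere. If $\widehat q\le q$, then
$\rho\le F^O(\widehat q)\le F(\widehat q)+e$. If $\widehat q>q$, then
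$\rho\ge F^O(\widehat q-)\ge F(\widehat q)-e$. In both cases
$|F(\widehat q)-\rho|\le e$, and \eqref{eq:invert} gives
$|\widehat q-q|\le Ce$.

By \eqref{eq:identity}, \eqref{eq:holder} and \eqref{eq:inventory}, each
round of positive weight has $\E_sY_s=G_x(p)+b\lambda(x,p)+O(\eps)$. Since
$q=\lambda(x,p)+F_x^{-1}(\rho)$, the estimate $\overline Y-b\widehat q$ is
within $C_0\zeta+O(\eps)$ of $G_x(p)-bF_x^{-1}(\rho)$, where $C_0$ depends
only on the class. For $C_{\rm tune}\ge C_0$ we obtain
\begin{equation}\label{eq:index}
 -O(\eps)\le U_t(p)-G_x(p)+bF_x^{-1}(\rho)\le O(\zeta+\eps).
\end{equation}
The left inequality also holds when $W=0$.

\emph{Step 4: summation.}
By \eqref{eq:grid}, \eqref{eq:inventory} and \eqref{eq:index}, a pricing
round has regret $O(\zeta+\eps)$, with $\zeta$ evaluated at the selected
price. This is trivially true if that price has $W=0$. Partition the contexts
into $O(h^{-d})$ sets of diameter at most $h/2$. The $i$th pricing round with
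a given set and a given price has $W\ge k_0(i-1)$. By Cauchy--Schwarz, the
values of $\zeta$ sum to $O(\sqrt{Th^{-d}|\Gamma|\log T})$. Each bisection
has $O(\log T)$ batches, so
\[
 \Reg_T=O\Bigl(h^{-d/2}\eps^{-3/2}\log^2T
 +\sqrt{Th^{-d}\eps^{-\gamma}\log T}+T\eps\Bigr).
\]
Here $T\eps^2=h^{-d}\eps^{-\gamma}\log(eT)$. The second term is therefore at
most $T\eps$, and the first is at most $T\eps\cdot h^{d/2}\log T=o(T\eps)$.
Finally, $T\eps=T^\beta\log^{1-\beta}(eT)$.
\end{proof}

\end{document}
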